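# Near-Optimal Data Debugging with Iterated Shapley Importance over Arbitrary Machine Learning Pipelines

Claude

*Autonomous unpublished manuscript*

## Abstract

Repairing training data takes human labor, so a data debugger must choose which source tuples to inspect. Shapley importance is a popular guide, and much is known about computing it. Far less is known about whether it saves labor. We prove that a suitable form of it does, for every pipeline and every learner, when errors are independent with known distributions. For each fixed $r$, we give a polynomial-time policy that uses training only as a black box. If any strategy reaches a given loss with $B$ inspections in $r$ adaptive rounds, our policy comes within $\varepsilon$ of that loss with $B\cdot\mathrm{polylog}(N)/\varepsilon^2$ inspections, where $N$ is the number of tuples. The policy samples tuples by *iterated* Shapley values, which measure what a tuple reveals about the importance of other tuples. A single level of Shapley values loses a polynomial factor already at $r=2$. Against one-shot rankings, a single level suffices, and under the Small Set Expansion Hypothesis its guarantee is optimal among efficient methods.

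## 1 Introduction

Errors in training data are usually fixed by people, one record at a time. A data debugger is therefore judged by the labor it needs to recover the model that clean data would have produced. A leading approach ranks records by their Shapley value (Ghorbani & Zou, 2019; Jia et al., 2019). With Datascope, Karlaš et al. (2024) carried this approach to the source tables of machine learning (ML) pipelines. They asked for importance scores that are both fast to compute and effective for debugging. Their theorems concern speed. Their evidence for effectiveness is experimental, and it shows that recomputing the scores at checkpoints can matter.

Existing guarantees against adaptive strategies are mainly of two kinds. The first assumes diminishing returns (Golovin & Krause, 2011). Pipelines violate this assumption, because two joined tuples can be useless to inspect separately and decisive together. The second applies to arbitrary functions, but multiplies the optimal labor by the function's total influence (Blanc et al., 2021), which can be polynomial in the data size. Neither kind supports the usual Shapley ranking, which can waste almost all of its inspections (Appendix A).

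Pipelines raise a further obstacle. One tuple may determine *which other tuples matter*, as a join key does. Such tuples can have very little importance of their own, although a good two-round strategy starts with them. Our remedy is to treat importance as an uncertain quantity and to compute each tuple's Shapley value for predicting it. We repeat this construction once for each round of the strategy we wish to match.

**Contributions.** We study the labor cost of Shapley-guided debugging.

- We introduce *Shapley sampling*. For every learner and pipeline, its squared loss after $n$ inspections is within $B/n$ of the best one-shot choice of $B$ tuples. For label repair with K-nearest neighbor (KNN) models, it competes with all adaptive strategies, with overhead independent of $K$ and $N$. (section 3)
- Our main result is that *iterated Shapley sampling* competes with every $r$-round strategy, with polylogarithmic overhead, for every learner, pipeline and bounded loss. To our knowledge, no such polynomial-time guarantee was known even for $r=2$. The proof rests on a new covariance inequality for decision trees. (section 4)
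- We show that the one-shot guarantee is conditionally optimal, including its constant. We also show that leave-one-out and Banzhaf scores admit no such guarantee, and that plain Shapley sampling fails against two rounds. (section 5)

## 2 Problem: Prioritizing Repairs over ML Pipelines

**Source Data and Errors.** There are $N\ge4$ source tuples. Their true values $Y=(Y_1,\dots,Y_N)$ are independent random variables with finite supports, and we can sample from their distributions. A value may specify a label, features, a join key, or that the tuple should be deleted. Inspecting tuple $j$ reveals $Y_j$. This is a standard model of cleaning under uncertainty (Sintos et al., 2019; Karlaš et al., 2020).

Let $V$ be a set of evaluation points, and let there be $C\ge2$ classes. We write $F_t(y)$ for the class predicted at $t\in V$ after running the pipeline on source data $y$ and training on its output, with any random seeds fixed. One *run* returns $(F_t(y))_{t\in V}$. We assume nothing else about $F$.

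**Policies.** A policy inspects tuples one at a time, using the values seen so far and private randomness. It then outputs a decision $d_t$ for each $t\in V$. Its *transcript* lists the inspected tuples and their values. Its *labor* is $\mathbb E|J|$, where $J$ is the inspected set.

A policy has *$r$ rounds* if it inspects $r$ batches, each chosen using only the values in earlier batches. A one-shot ranking has one round. Recomputing a ranking at $r$ checkpoints gives $r$ rounds.

**Quality of a Policy.** Given losses $\ell_t(d,c)\in[0,1]$ on a finite set of decisions, define

$$\mathrm{loss}(\pi):=\frac1{|V|}\sum_{t\in V}\mathbb E\,\ell_t\big(d_t,F_t(Y)\big).$$

For zero-one loss, this is the rate of disagreement with the model trained on clean data. It bounds the accuracy lost relative to that model. We also write $\mathrm{sq}(\pi)$ for the squared loss, where $d_t$ is a probability vector and is charged its squared distance from the one-hot encoding of $F_t(Y)$.

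Our policies output Bayes-optimal decisions given their transcripts. For zero-one loss, this is a vote among models trained on random completions of the inspected data. Using $C/\varepsilon^2$ completions adds at most $\varepsilon$ to the loss. A competing policy may decide in any way and use unlimited computation.

**Shapley Value.** Let $\sigma$ be a uniformly random order of the tuples, and let $P_j$ be the set of tuples preceding $j$. The Shapley value of $j$ in a game $v$ is $\mathbb E_\sigma[v(P_j\cup j)-v(P_j)]$. These values sum to $v([N])-v(\emptyset)$. For a function $h$ of the source data, we write

$$h_A(y):=\mathbb E[h(Y)\mid Y_A=y_A].$$

**Core Technical Problem.** *Can efficiently computable importance scores match the loss of the best debugging strategy, for an arbitrary learner and pipeline, with little extra labor?*

## 3 Shapley Sampling

We begin with the simplest competitor, which introduces the accounting used throughout.

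**Problem 1.** Without knowing $B$, approach the loss of the best one-round policy of labor $B$.

### 3.1 Charging Inspections to a Competitor

The *state* after $s$ inspections consists of our transcript and our past random choices. Treating inspected values as constants turns each state into another instance with $N$ independent variables. A *sampling policy* computes weights $q_j\ge0$ at each state, with $\sum_jq_j\le1$ and $q_j=0$ for inspected tuples. It then inspects a new tuple, choosing $j$ with probability at least $q_j$.

Imagine a competitor $\pi$ running on the same $Y$, with independent randomness and inspected set $J$. At state $s$, define the *overlap*

$$p_s:=\sum_jq_j\Pr[j\in J\mid\text{state}].$$

Define the *advantage* $g_s$ as our Bayes loss at that state minus the conditional expected loss of $\pi$.

**Lemma 3.1.** *Let $S_n$ be a sampling policy stopped after $n\le N$ inspections, and let $\pi$ have labor at most $B$. Then*

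$$\frac1n\sum_{s<n}\mathbb E p_s\le\frac Bn,\qquad \mathrm{loss}(S_n)-\mathrm{loss}(\pi)\le\frac1n\sum_{s<n}\mathbb E g_s .$$

*The same holds for squared loss.*

It therefore suffices to find weights that have a large overlap with every competitor that has a large advantage.

### 3.2 The Agreement Game

Let $G(y)$ be the unit vector with entries $\mathbb 1\{F_t(y)=c\}/\sqrt{|V|}$, and define

$$v(A):=\mathbb E\|G_A-\mathbb EG\|^2. \tag{1}$$

Up to an additive constant, $v(A)$ is the expected agreement of two trained models whose source data coincide on $A$ and are drawn independently elsewhere. Thus an absent tuple is redrawn, whereas in Datascope it is deleted.

Let $\varphi_j$ be the Shapley values of $v$, which were introduced for sensitivity analysis by Owen (2014). *Shapley sampling*, denoted $\mathrm{Sh}_n$, inspects a tuple with probability proportional to $\varphi_j$ and then recomputes. If all values vanish, it chooses arbitrarily.

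**Theorem 3.1.** *For every learner and pipeline, and every one-round policy $\pi$ of labor at most $B$,*

$$\mathrm{sq}(\mathrm{Sh}_n)\le\mathrm{sq}(\pi)+\Big(1-\frac1C\Big)\frac Bn .$$

Call $F$ an *additive vote* if $F_t(y)=\arg\max_c\sum_jw_{t,c,j}(y_j)$ for some real functions $w_{t,c,j}$, with ties broken in a fixed order. KNN has this form when errors affect only labels, each prepared row copies its label from one source tuple, and the pipeline does not otherwise use labels. The pipeline may contain any maps, forks, joins and reduces.

**Theorem 3.2.** *For an additive vote and every policy $\pi$ of labor at most $B$, with any number of rounds,*

$$\mathrm{loss}(\mathrm{Sh}_n)\le\mathrm{loss}(\pi)+C^{3/2}(B/n)^{1/10}.$$

The results of this section are proved in Appendix C.

## 4 Iterated Shapley Values over Arbitrary Pipelines

For general $F$, Shapley sampling can overlook the tuples that tell a competitor where to look next (Proposition 5.2). We now address this.

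**Problem 2.** Given $r$ and black-box access to $F$, approach the loss of the best $r$-round policy in polynomial time, with polylogarithmic overhead in labor.

### 4.1 Local Importance

For a function $h\ge0$, define the *local importance* of tuple $j$ at the dataset $y$ by

$$\chi_j[h](y):=\mathbb E_\sigma\Big(\sqrt{h_{P_j\cup j}(y)}-\sqrt{h_{P_j}(y)}\Big)^2. \tag{2}$$

It measures how far learning $y_j$ moves our estimate of $h$, averaged with Shapley weights. Let $H:=\sum_{i=1}^N1/i$. The following inequality is our main tool.

**Theorem 4.1. (Local Covariance Inequality)** *Consider a deterministic policy with inspected set $J=J(Y)$. Let $a\in[0,1]$ be any function of its transcript. For every $h\ge0$ and $\lambda\ge1$,*

$$\mathbb E[ha]\le e^{H/\lambda}\Big(\mathbb Eh\cdot\mathbb Ea+8\lambda\,\mathbb E\sum_{j\in J}\chi_j[h](Y)\Big). \tag{3}$$

A policy can therefore correlate with $h$ only by inspecting tuples that are locally important for $h$. Both sides of Equation 3 scale linearly with $h$. This lets us sum it over many functions of small mean without any loss in their number.

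### 4.2 Iterating the Shapley Value

We cannot sample from local importance directly, because it depends on the unknown $Y$. However, it is itself a nonnegative function of $Y$, so we can ask which tuples help to predict it.

Put $L:=r\ln(NC)$. Start with the family

$$\mathcal H_0:=\big(\mathbb 1\{F_t=c\}/|V|\big)_{t,c}.$$

For $k=1,\dots,r$, define

$$\psi_j^k:=\frac1L\sum_{h\in\mathcal H_{k-1}}\chi_j[h],\qquad \mathcal H_k:=(\psi_1^k,\dots,\psi_N^k). \tag{4}$$

Write $\mathrm{Ent}(h):=\mathbb E[h\ln h]-\mathbb Eh\ln\mathbb Eh$. Let $\varphi_j^k$ be the Shapley value of $j$ in the game

$$v_k(A):=\sum_{h\in\mathcal H_{k-1}}\mathrm{Ent}(h_A). \tag{5}$$

The first game is the average mutual information between $Y_A$ and a clean prediction. The second measures information about which tuples are locally important for the predictions, and so on.

*Iterated Shapley sampling*, denoted $\mathrm{ISh}^r_n$, is the sampling policy with weights

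$$q_j:=\frac1{rL}\sum_{k=1}^r\varphi_j^k, \tag{6}$$

recomputed at each state. Lemma D.1 shows that these weights sum to at most one. The inspections do not depend on the budget, the loss or the competitor.

**Theorem 4.2. (Main Theorem)** *Let $Q:=8eHL=O(r\log^2(NC))$. For every learner, pipeline and loss, every $n\le N$, and every $r$-round policy $\pi$ of labor at most $B$,*

$$\mathrm{loss}(\mathrm{ISh}^r_n)\le\mathrm{loss}(\pi)+2\sqrt{\frac{rQ^rB}{n}} .$$

*For fixed $r$, a version with estimated weights uses $\mathrm{poly}(N,C,|V|)$ runs and additional time, and satisfies the same bound with $B+1$ in place of $B$.*

The proof (Appendix D) works backward through the competitor's rounds. If $\pi$ has an advantage, Theorem 4.1 shows that its inspected set captures a substantial part of $\psi^1(Y)$. Either the averages $\mathbb E\psi^1_j$ already give that set substantial weight, or the first $r-1$ rounds were informative about $\psi^1$. In the second case, those rounds capture part of $\psi^2(Y)$. The argument ends at the first round, which does not depend on $Y$.

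**Corollary 4.1. (Labor Overhead)** *For fixed $r$ and $B\ge1$, a polynomial-time policy comes within $\varepsilon$ of every $r$-round policy of labor $B$ using $O\big(B\log^{2r}(NC)/\varepsilon^2\big)$ inspections.*

**Corollary 4.2. (Rounds versus Revealment)** *If an $r$-round policy has loss at least $g>0$ below the best loss attainable without inspections, then it inspects some particular tuple with probability at least $g^2/(4rQ^r)$.*

## 5 Limits and Comparisons

We now examine whether simpler or better methods exist. Proofs are in Appendix E.

**Other Efficient Methods.** For two classes, the excess loss in Theorem 3.1 is $B/(2n)$. This constant is optimal under the Small Set Expansion Hypothesis (SSEH) of Raghavendra & Steurer (2010).

**Theorem 5.1.** *Assume SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Fix $\beta<1$ and $\rho\ge1$. No randomized polynomial-time policy making $n$ inspections, even one given $B$, guarantees squared loss at most $\mathrm{sq}(\pi)+\beta B/(2n)$ for all binary instances with $n\ge\rho B$ and all one-round $\pi$ of labor at most $B$. This holds even for KNN over fork pipelines.*

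**Other Importance Scores.** A *semivalue* averages the marginal contribution of $j$ over sets that contain each other tuple with probability $z$, where $z$ is drawn from a fixed distribution $\xi$ on $[0,1]$. Put $\kappa(k):=k\int z^{k-1}d\xi(z)$. The Shapley value has $\kappa\equiv1$. Leave-one-out has $\kappa(k)=k$, and Banzhaf has $\kappa(k)=k2^{1-k}$. The immediate gain $v(\{j\})$ has $\kappa(k)=0$ for $k>1$.

**Proposition 5.1.** *Suppose $\sup\kappa/\inf\kappa=\infty$. For every integer $\rho\ge1$, there are an instance and a budget $B$ such that $\rho B$ steps of sampling in proportion to this semivalue of $v$ give squared loss at least $1/5$ above that of a one-round policy of labor $B$.*

**A Single Level.** Plain Shapley sampling does not satisfy Theorem 4.2.

**Proposition 5.2.** *There are binary instances with $N=M^2+M$ on which a two-round policy makes no errors with labor $2M$, while $\mathrm{Sh}_n$ has zero-one loss $1/2-o(1)$ at $n=\lfloor M^{4/3}\rfloor$.*

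**Unboundedly Many Rounds.** Benjamini et al. (2005) construct balanced functions that can be evaluated while reading each variable with probability only $O(\sqrt{\log N/N})$. Such a competitor has polynomially small overlap with every choice of weights. Hence a bound on advantage in terms of overlap, such as ours, must deteriorate as the number of rounds grows.

## 6 Related Work

Wang et al. (2024) show that Shapley-based data selection can be no better than random without assumptions on the utility. Bai & Zhi (2026) also analyze the limits of fixed per-point scores. Our positive results use a different game, together with sampling and recomputation. The game $v_1$ is the information-based feature importance of Covert et al. (2020).

Sintos et al. (2019) study one-round cleaning to minimize variance and relate it to constrained submodular minimization. For a budget fixed in advance, that view yields bicriteria guarantees like Theorem 3.1, in the manner of Hayrapetyan et al. (2005). What we add for one round is that Shapley sampling attains the guarantee at all budgets and that its constant is optimal. The proof uses the core property of convex games (Shapley, 1971), which Galicza & Pete (2024) applied to bound the information in small sets of variables. Charging random choices to an optimal solution goes back to Pitt (1985).

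The closest work on adaptive competitors is Blanc et al. (2021). For a Boolean function $f$ of uniform bits, they obtain error $O(\varepsilon)$ at $\mathrm{Inf}(f)/\varepsilon^2$ times the cost of the best $\varepsilon$-error strategy, where $\mathrm{Inf}(f)$ is the total influence. Their competitor may use any number of rounds. For a fixed number of rounds, Theorem 4.2 replaces total influence by a polylogarithm. On the instances of Proposition 5.2, their bound is no better than inspecting everything, whereas ours is $\sqrt N\,\mathrm{polylog}(N)$ for constant $\varepsilon$. Rounds of adaptivity have also been studied for submodular objectives (Agarwal et al., 2019).

Theorem 4.1 is related to the inequalities of O'Donnell et al. (2005) and Schramm & Steif (2010), which multiply global quantities by inspection probabilities. Ours evaluates importance on the input that the policy actually sees. Its proof combines the orthogonality argument of O'Donnell & Servedio (2007) with revealing coordinates in random order, a device familiar from localization schemes (Chen & Eldan, 2022). Theorem 3.2 adapts arguments of Schramm & Steif (2010), Peres (2004) and Blais et al. (2010). Blanc et al. (2020) use noise-smoothed influences to build decision trees.

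## 7 Conclusion and Outlook

We have shown that Shapley importance can guide data debugging with near-optimal labor, without structural assumptions on the learner or the pipeline. One level of Shapley values competes with one-shot rankings, and $r$ levels compete with $r$ rounds.

The results have limits. They require a known, independent error model, and their predictions aggregate over completions of the data. Our policies recompute after every inspection, so they use more rounds than the competitor. The degree of the polynomial running time grows exponentially with $r$, and we report no experiments. A natural next step is to use provenance, as Datascope does, to compute the iterated scores quickly.

## A Why the Deletion-Based Ranking Can Fail

Consider 1-NN on the real line with the identity pipeline. Tuples $1$ and $2$ lie at $0$ and $3$ and have recorded label $-$. The other $N-2$ tuples lie in $[-3,-2]$ and have label $+$. One validation point lies at $-1/2$ with label $+$, and four lie at $2$ with label $-$. The utility of a subset is the number of correct predictions, and is zero for the empty set.

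The first validation point is correct exactly when tuple $1$ is absent and some positive tuple is present. It contributes $1/(N-1)$ to the Shapley value of each positive tuple and $-(N-2)/(N-1)$ to that of tuple $1$. Each other validation point contributes $1/2$ to each of tuples $1$ and $2$. All positive tuples therefore have lower value than tuple $1$.

Suppose tuple $1$ has the only wrong label. Inspecting the lowest values first makes $N-2$ useless inspections, even with recomputation. Under any error model confined to labels, the clean predictions depend only on tuples $1$ and $2$. Shapley sampling determines them in at most two inspections.

## B Preliminary: Decision Trees and Orthogonal Decomposition

**Decision Trees.** Fix a deterministic policy. Put $I_j:=\mathbb 1\{j\in J\}$ and $x_j:=\mathbb EI_j$.

The inputs that produce a given transcript are exactly those that agree with its values. Hence, given the transcript, the uninspected variables are independent with their original distributions. Also, changing $y_j$ does not affect the run before $j$ is inspected. Hence $I_j$ does not depend on $y_j$. For any function $a$ of the transcript, neither does $(1-I_j)a$.

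**Lemma B.1.** *Let $a\in[0,1]$ be a function of the transcript.*

1. *For every $j$, $\;|\mathbb E[a\mid Y_j]-\mathbb Ea|\le x_j$.*
2. *If each $\zeta_j$ is a mean-zero function of $Y_j$, then*
$$\sum_j\mathbb E[a\zeta_j]\le\Big(\mathbb Ea\cdot\sum_jx_j\mathbb E\zeta_j^2\Big)^{1/2}.$$

*Proof.* We have $\mathbb E[a\mid Y_j]=\mathbb E[(1-I_j)a]+\mathbb E[I_ja\mid Y_j]$. The first term is constant and the second lies in $[0,x_j]$. This proves part 1.

For part 2, independence gives $\mathbb E[a\zeta_j]=\mathbb E[aI_j\zeta_j]$ and $\mathbb E[I_j\zeta_j^2]=x_j\mathbb E\zeta_j^2$. For $i\ne j$, split $I_iI_j$ according to which tuple is inspected first. The event that both are inspected, with $i$ first, does not depend on $y_j$. It therefore contributes zero to $\mathbb E[I_iI_j\zeta_i\zeta_j]$, and the other order is symmetric. Thus the variables $I_j\zeta_j$ are orthogonal. Apply Cauchy–Schwarz and $\mathbb Ea^2\le\mathbb Ea$. $\square$

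**Orthogonal Decomposition.** The Efron–Stein decomposition (O'Donnell, 2014, Chapter 8) writes $G=\sum_TG^{=T}$. Here $G^{=T}$ depends only on $y_T$ and has mean zero in each variable of $T$. The components are orthogonal, and $G_A=\sum_{T\subseteq A}G^{=T}$. With $W_T:=\mathbb E\|G^{=T}\|^2$, we obtain

$$v(A)=\sum_{\emptyset\ne T\subseteq A}W_T,\qquad \varphi_j=\sum_{T\ni j}\frac{W_T}{|T|}. \tag{7}$$

The second identity holds because $j$ comes last in $T$ with probability $1/|T|$.

## C Proofs for Shapley Sampling

### C.1 Proof of Lemma 3.1

Given the state, our next choice is independent of $Y$ and of the competitor's randomness. It therefore belongs to $J$ with probability at least $p_s$. Our choices are distinct, so $\sum_{s<n}\mathbb Ep_s\le\mathbb E|J|\le B$.

Further information cannot increase expected Bayes loss. For each $s<n$, it follows that

$$\mathrm{loss}(S_n)-\mathrm{loss}(\pi)\le\mathrm{loss}(S_s)-\mathrm{loss}(\pi)=\mathbb Eg_s.$$

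Averaging over $s$ proves the claim. The argument for squared loss is identical. $\square$

### C.2 Proof of Theorem 3.1

Since $\sum_j\varphi_j=1-\|\mathbb EG\|^2\le1-1/C$, Shapley sampling is a sampling policy with $q_j=\varphi_j/(1-1/C)$.

Fix a state and the competitor's randomness, so that $J$ is fixed. Our Bayes squared loss is $v([N])$. The competitor's squared loss is at least $v([N])-v(J)$. By Equation 7,

$$g_s\le v(J)\le\sum_{j\in J}\varphi_j=(1-1/C)\,p_s.$$

Average over the competitor's randomness and apply Lemma 3.1. $\square$

### C.3 Proof of Theorem 3.2

Fix a state and the competitor's randomness. The restricted function is still an additive vote. Let $\mathcal T$ be the competitor's transcript, and put

$$X:=\mathbb E\big\|\mathbb E[G\mid\mathcal T]-\mathbb EG\big\|^2.$$

We split $G$ at an integer degree $d\ge1$.

**Low Degrees.** For $k\ge1$, let $G^{(k)}:=\sum_{|T|=k}G^{=T}$. After conditioning on $\mathcal T$, the terms with $T\cap J=\emptyset$ are unchanged. Each other term depends on fewer than $k$ free variables. Orthogonality in the conditional product space gives

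$$\mathbb E\big[\|G^{(k)}\|^2\mid\mathcal T\big]\ge\big\|\mathbb E[G^{(k)}\mid\mathcal T]\big\|^2+\sum_{|T|=k,\;T\cap J=\emptyset}W_T.$$

Taking expectations and using a union bound,

$$\mathbb E\big\|\mathbb E[G^{(k)}\mid\mathcal T]\big\|^2\le\sum_{|T|=k}W_T\sum_{j\in T}x_j=:k\Lambda_k.$$

By Equation 7, $\sum_k\Lambda_k=\sum_jx_j\varphi_j\le p_s$.

**High Degrees.** Let $\tilde Y$ be obtained by redrawing each coordinate of $Y$ independently with probability $1/d$. We can generate this pair as follows. Draw independent copies $Y^0,Y^1$ of $Y$, and assign each tuple independently to one of $d$ groups. For $z\in\{0,1\}^d$, let $y(z)$ use the copy $Y^{z_i}$ on group $i$. Then take $y(z)$ and $y(z')$, where $z$ is uniform and $z'$ differs from it in one uniformly chosen bit.

Whether one given class beats another at $t$ is a linear threshold function of $z$. Such a function is monotone after negating some inputs, so its total influence is at most $\sqrt d$ (O'Donnell, 2014, Chapter 2). The comparison therefore changes with probability at most $1/\sqrt d$. A union bound over pairs of classes gives

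$$\frac{C^2}{2\sqrt d}\ge1-\mathbb E\langle G(Y),G(\tilde Y)\rangle=\sum_TW_T\big(1-(1-1/d)^{|T|}\big)\ge\frac12\sum_{|T|>d}W_T.$$

**Combining the Bounds.** By the triangle inequality and Cauchy–Schwarz,

$$X\le2\Big(\sum_{k\le d}\sqrt{k\Lambda_k}\Big)^2+2\sum_{|T|>d}W_T\le d(d+1)p_s+\frac{2C^2}{\sqrt d}.$$

For a loss in $[0,1]$, the advantage at $t$ is at most the expected total variation distance between the laws of $F_t$ with and without conditioning on $\mathcal T$. Hence $g_s\le\frac12\sqrt{CX}$.

We may assume $0<B\le n$. Take $d=\lceil(n/B)^{2/5}\rceil$. By Lemma 3.1, the average of $X$ over steps and all randomness is at most

$$(6+2C^2)(B/n)^{1/5}\le4C^2(B/n)^{1/5}.$$

Jensen's inequality and Lemma 3.1 finish the proof. $\square$

## D Proofs for Iterated Shapley Sampling

### D.1 Proof of Theorem 4.1

We reveal the variables in a random order, independently of the policy, and track the product of the conditional means of $h$ and $a$.

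**One Step.** Fix a set $A$ and values $y_A$. In this step, all expectations are conditional on $Y_A=y_A$. Put $\mu:=h_A$ and $\alpha:=a_A$. For $j\notin A$, define

$$u_j:=h_{A\cup j}-\mu,\qquad b_j:=a_{A\cup j}-\alpha,\qquad \delta_j:=\big(\sqrt{\mu+u_j}-\sqrt\mu\big)^2.$$

These are functions of $Y_j$, and $u_j$ and $b_j$ have mean zero. Let

$$x_j:=\Pr[j\in J\mid Y_A=y_A],\qquad D:=\sum_{j\notin A}x_j\,\mathbb E\delta_j.$$

With $y_A$ fixed, the policy is a decision tree on the remaining variables, so Lemma B.1 applies.

Split $u_j=u_j'+u_j''$, where $u_j':=u_j\mathbb 1\{u_j\le\mu\}$ and $u_j'':=u_j\mathbb 1\{u_j>\mu\}$. We have $u_j^2=\delta_j(\sqrt{\mu+u_j}+\sqrt\mu)^2$ and $(1+\sqrt2)^2<6$. Therefore

$$(u_j')^2\le6\mu\delta_j,\qquad 0\le u_j''\le6\delta_j.$$

Let $\zeta_j:=u_j'-\mathbb Eu_j'$. Then $\mathbb E[u_j'b_j]=\mathbb E[a\zeta_j]$ and $\mathbb E\zeta_j^2\le6\mu\mathbb E\delta_j$. Parts 2 and 1 of Lemma B.1 give, respectively,

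$$\sum_{j\notin A}\mathbb E[u_j'b_j]\le\sqrt{6\alpha\mu D},\qquad \sum_{j\notin A}\mathbb E[u_j''b_j]\le6D.$$

Since $\sqrt{6\alpha\mu D}\le\alpha\mu/\lambda+\frac32\lambda D$ and $\lambda\ge1$, we obtain

$$\sum_{j\notin A}\mathbb E[u_jb_j]\le\frac{\alpha\mu}{\lambda}+8\lambda D. \tag{8}$$

**All Steps.** Let $A_k$ be the first $k$ tuples of a random order $\sigma$, independent of $Y$. Define

$$Z_k:=\mathbb E[h_{A_k}a_{A_k}],\qquad E_k:=\mathbb E\Big[\mathbb 1\{\sigma(k+1)\in J\}\big(\sqrt{h_{A_{k+1}}}-\sqrt{h_{A_k}}\big)^2\Big].$$

Then $Z_0=\mathbb Eh\,\mathbb Ea$ and $Z_N=\mathbb E[ha]$. By Equation 2,

$$\sum_{k=0}^{N-1}E_k=\mathbb E\sum_{j\in J}\chi_j[h].$$

Given $A_k=A$ and $Y_A$, the next tuple $j$ is uniform among the $N-k$ remaining tuples. Revealing it changes the expected product from $\mu\alpha$ to $\mu\alpha+\mathbb E[u_jb_j]$. The event $j\in J$ is conditionally independent of $Y_j$, so $E_k=\mathbb ED/(N-k)$. Equation 8 now gives

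$$Z_{k+1}\le\Big(1+\frac1{\lambda(N-k)}\Big)Z_k+8\lambda E_k.$$

Each factor in parentheses is at least one, and their product is at most $e^{H/\lambda}$. Iterating proves Equation 3. $\square$

### D.2 The Weights Are Valid

**Lemma D.1.** *At every state, for $1\le k\le r$,*

$$\mathbb E\psi_j^k\le\frac{\varphi_j^k}{L},\qquad \sum_j\varphi_j^k\le L,\qquad 0\le\psi_j^k\le N^{k-1}.$$

*Proof.* The inequality $\ln z\le z-1$, applied to $z=\sqrt{w/u}$, gives

$$(\sqrt u-\sqrt w)^2\le u\ln(u/w)-u+w.$$

The case $u=0$ is immediate. Take $u=h_{A\cup j}$ and $w=h_A$, noting that $w=0$ forces $u=0$. The right side has expectation $\mathrm{Ent}(h_{A\cup j})-\mathrm{Ent}(h_A)$. Averaging over $A=P_j$ and summing over $h$ proves the first claim.

We prove the other claims by induction, using

$$\sum_j\varphi_j^k=v_k([N])=\sum_{h\in\mathcal H_{k-1}}\mathrm{Ent}(h).$$

For $k=1$, this is the average entropy of $F_t$, which is at most $\ln C\le L$. The members of $\mathcal H_0$ sum to one pointwise, and $(\sqrt u-\sqrt w)^2\le u+w$. Hence $\psi_j^1\le2/L\le1$.

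Suppose the claims hold for some $k<r$. Since $\chi_j[h]\le\max h$, we have $\psi_j^{k+1}\le N^k$. Let $m:=\sum_j\mathbb E\psi_j^k$, so that $m\le1$. By concavity of $-z\ln z$,

$$\sum_j\mathrm{Ent}(\psi_j^k)\le m(k-1)\ln N+m\ln(N/m)\le k\ln N\le L.$$

The middle inequality uses that $m\ln(N/m)$ is increasing on $[0,1]$ when $N\ge3$. $\square$

An inspected variable is constant and has value zero in every game. Thus Equation 6 defines a sampling policy.

### D.3 Proof of the Loss Bound in Theorem 4.2

Fix a state and the competitor's randomness. Let $J_1\subseteq\dots\subseteq J_r=J$ be the sets it has inspected after each round. Define

$$m_k:=\mathbb E\sum_{j\in J_{r+1-k}}\psi_j^k(Y),\qquad o_k:=\sum_j\mathbb E\psi_j^k\cdot\Pr[j\in J].$$

By Lemma D.1 and Equation 6, $\sum_{k=1}^ro_k\le rp_s$.

**From Advantage to the First Level.** Let $0<\eta\le1$. For each pair $(t,c)$, apply Theorem 4.1 with

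$$h=\mathbb 1\{F_t=c\}/|V|,\qquad a=1-\ell_t(d_t,c),\qquad \lambda=H/\eta.$$

Summing over $(t,c)$ gives

$$e^{-\eta}U\le U_0+\frac{8HL}{\eta}m_1,$$

where $U:=\sum_{t,c}\mathbb E[ha]$ and $U_0:=\sum_{t,c}\mathbb Eh\,\mathbb Ea$.

The competitor's loss is $1-U$. The number $1-U_0$ is the loss of decisions drawn independently of $Y$, so it is at least our Bayes loss. Since $U\le1$,

$$g_s\le U-U_0\le\eta+\frac{8HL}{\eta}m_1. \tag{9}$$

**Removing One Round.** Let $k<r$. The event $j\in J_{r+1-k}$ is determined by the transcript of the first $r-k$ rounds. Apply Theorem 4.1 to the policy truncated after those rounds, with

$$h=\psi_j^k,\qquad a=\mathbb 1\{j\in J_{r+1-k}\},\qquad \lambda=H.$$

Summing over $j$ and using Equation 4,

$$m_k\le e\,(o_k+8HL\,m_{k+1})=e\,o_k+Q\,m_{k+1}. \tag{10}$$

**The First Round.** The set $J_1$ does not depend on $Y$, so $m_r\le o_r$. Unrolling Equation 10 gives

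$$m_1\le eQ^{r-1}\sum_{k=1}^ro_k\le eQ^{r-1}rp_s.$$

Substituting into Equation 9,

$$g_s\le\eta+\frac{rQ^r}{\eta}\,p_s. \tag{11}$$

This inequality is linear in $g_s$ and $p_s$, so it survives averaging over the competitor's randomness. Lemma 3.1 bounds the excess loss by $\eta+rQ^rB/(\eta n)$.

Take $\eta=\sqrt{rQ^rB/n}$ if this lies in $(0,1]$. If it exceeds one, the theorem is trivial. If $B=0$, let $\eta\to0$. $\square$

### D.4 Polynomial-Time Implementation

Fix $r$ and a state. Here "polynomial" means polynomial in $N$, $C$, $|V|$ and $1/\gamma$. We claim that for $k<r$ and $h\in\mathcal H_k$, any value $h_A(y)$ can be estimated at polynomial cost, with output in $[0,N^r]$ and expected absolute error at most $\gamma$.

For $k=0$, average over random completions of $y_A$. For $k\ge1$, the value $(\psi_j^k)_A(y)$ is the expectation of

$$\frac1L\sum_{h\in\mathcal H_{k-1}}\Big(\sqrt{h_{P_j\cup j}(y')}-\sqrt{h_{P_j}(y')}\Big)^2$$

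over a random completion $y'$ of $y_A$ and a random order. The sum has at most $\max(N,C|V|)$ terms.

On $[0,N^r]^2$, changing either argument of $(\sqrt u-\sqrt w)^2$ by $\Delta$ changes its value by at most $2N^{r/2}\sqrt\Delta$. Substitute estimates from the previous level, each with expected error $\gamma'$. By Jensen's inequality, the bias is at most a polynomial times $\sqrt{\gamma'}$. Choose an inverse polynomial $\gamma'$ that makes the bias at most $\gamma/2$. Each sample is polynomially bounded, so averaging polynomially many independent samples makes the expected sampling error at most $\gamma/2$. Clipping to $[0,N^r]$ completes the induction.

The same argument estimates

$$\varphi_j^k=\mathbb E\sum_{h\in\mathcal H_{k-1}}\big(h_{P_j\cup j}\ln h_{P_j\cup j}-h_{P_j}\ln h_{P_j}\big),$$

because $u\ln u$ is $\frac12$-Hölder on $[0,N^r]$ with a polynomial constant.

We can therefore compute $\hat q\ge0$, vanishing on inspected tuples, with $\mathbb E\|\hat q-q\|_1\le1/(2N)$. If its entries sum to more than one, normalize it. This at most doubles the error. Sampling from $\hat q$ then hits $J$ with probability at least $p_s-1/N$. The first inequality of Lemma 3.1 consequently holds with $B+1$ in place of $B$, and the rest of the proof is unchanged. $\square$

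Corollary 4.1 follows by taking $n=\min\{N,\lceil16rQ^r(B+1)/\varepsilon^2\rceil\}$ and estimating the final decisions to within $\varepsilon/2$. Corollary 4.2 follows from Equation 11 at the initial state, with $\eta=g/2$ and $p_0\le\max_j\Pr[j\in J]$.

## E Proofs of the Lower Bounds

### E.1 Proof of Theorem 5.1

We use Lemma 9 of Manurangsi (2017). Under SSEH, for every $\delta>0$, it is NP-hard to distinguish the following cases for a bipartite graph with sides $\mathcal L,\mathcal R$ of size $M$:

- **Yes:** it contains a complete bipartite subgraph with $(1/2-\delta)M$ vertices on each side.
- **No:** it contains none with $\delta M$ vertices on each side.

For $u\in\mathcal L$, let $S_u\subseteq\mathcal R$ be its set of non-neighbors. In the Yes case, some set of density at most $1/2+\delta$ contains at least a $1/2-\delta$ fraction of the $S_u$. In the No case, every set of density at most $1-\delta$ contains at most a $\delta$ fraction.

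**Product Construction.** Fix $m$ with $2^m>\rho$. For $t\in\mathcal L^m$, let $T_t:=S_{t_1}\times\dots\times S_{t_m}$. For $X\subseteq\mathcal R^m$, let $\mathrm{cov}(X)$ be the fraction of $t$ with $T_t\subseteq X$.

In the Yes case, some $X$ of size at most $B:=(1/2+\delta)^mM^m$ has $\mathrm{cov}(X)\ge(1/2-\delta)^m$.

In the No case, every $X$ of density at most $(1-\delta)^m$ has $\mathrm{cov}(X)\le m\delta$. We show this by induction, the case $m=1$ being given. Call $w\in\mathcal R$ dense if the slice of $X$ with first coordinate $w$ has density above $(1-\delta)^{m-1}$. At most a $1-\delta$ fraction of vertices are dense. Except for a $\delta$ fraction of $t_1$, the set $S_{t_1}$ therefore contains a vertex that is not dense. Apply the induction hypothesis to that vertex's slice.

**The Debugging Instance.** Give each element of $\mathcal R^m$ an independent fair bit. Let $F_t$ be the parity of the bits in $T_t$. A policy with inspected set $X$ has squared loss at least $\frac12(1-\mathbb E\,\mathrm{cov}(X))$, with equality for Bayes decisions.

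Set $n:=\lfloor(1-\delta)^mM^m\rfloor$. In the Yes case, the assumed guarantee gives

$$\mathbb E\,\mathrm{cov}(X)\ge(1/2-\delta)^m-\beta B/n.$$

As $\delta\to0$ and $M\to\infty$, the right side tends to $(1-\beta)2^{-m}$ and $n/B$ tends to $2^m$. Fix $\delta$ so small that, for large $M$, the right side exceeds $2m\delta$ and $n\ge\rho B$.

Simulate the policy on random bits and test whether $\mathrm{cov}(X)>m\delta$. This happens with probability at least $m\delta$ in the Yes case and never in the No case. Repeating a constant number of times gives $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Realization by KNN.** Let each bit say whether a source tuple is kept or deleted, and put $K:=2M^m+1$. Place the evaluation points far apart on a line. For each $t$ with $j\in T_t$, a kept tuple $j$ forks into two rows with opposite labels, at distance less than one from $t$.

Add error-free rows at distances $1,\dots,K$ from $t$, with labels $+,-,-,+,+,-,-,\dots$. The first $2i+1$ of these labels sum to $(-1)^i$. If $s$ tuples of $T_t$ are kept, their votes cancel, and the remaining $K-2s$ votes sum to $(-1)^{M^m-s}$. This is the required parity, up to renaming the classes. $\square$

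### E.2 Proof of Proposition 5.1

By Equation 7, the semivalue of $j$ is $\sum_{T\ni j}W_T\kappa(|T|)/|T|$. Choose $a,b$ with $\kappa(b)>1000\rho\,\kappa(a)$. Put $B:=2a$ and $n:=\rho B$.

Half of the evaluation points predict the parity of one main block of $B$ fair bits. The other half are spread evenly over $100n$ disjoint parity blocks of $b$ bits. A block with $k\ge1$ unread bits that serves a fraction $\omega$ of the points has total score $\omega\kappa(k)/2$.

Since $\kappa(k)/k$ is nonincreasing, $\kappa(k)\le2\kappa(a)$ for $a\le k\le2a$. At least $99\%$ of the other blocks remain untouched throughout. While the main block has at least $a$ unread bits, each step therefore selects it with probability at most $3/(1000\rho)$.

By Markov's inequality, the main block is completed with probability at most $0.006$. At most $1\%$ of the other blocks are completed. The squared loss is thus at least $0.49$, whereas inspecting the main block gives $0.25$. $\square$

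### E.3 Proof of Proposition 5.2

There is one evaluation point, and there are $M$ blocks. Each block has $M$ fair bits and one *priority*, uniform on $\{1,\dots,M^3\}$. The prediction is the parity of the block with the highest priority, with ties broken by index. Reading all priorities and then the winning block takes two rounds and $2M$ inspections.

Call a state *good* if:

- every block has at least $M/2$ unread bits;
- at most $M/2$ priorities have been read; and
- no priority that has been read exceeds $(1-M^{-1/2})M^3$.

In a good state the prediction is a fair coin, so tuple $j$ is selected with probability $2\varphi_j$. Its $\pm1$ encoding is $\sum_i\mathbb 1\{i\text{ wins}\}\cdot\mathrm{parity}_i$. Thus every nonempty $T$ with $W_T>0$ contains all unread bits of one block and no bits of any other. The sets belonging to block $i$ have total weight $\frac12\Pr[i\text{ wins}\mid\text{state}]$.

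**Priorities Are Rarely Selected.** The sum $\sum_{T\ni j}W_T$ equals the probability that redrawing $Y_j$ changes the prediction. For a priority, this requires its block to win before or after the redraw. These probabilities therefore sum to at most $2$ over all priorities. Every relevant $T$ has $|T|\ge M/2$, so the next inspection is a priority with probability at most $8/M$.

**No Block Is Selected Often.** A block with an unread priority wins with probability at most $2/M+M^{-2}$. A block with a read priority wins with probability at most $(1-M^{-1/2})^{M/2}$. For large $M$, the next inspection is therefore a bit of any given block with probability at most $3/M$.

Run the policy for $n$ steps, stopping early if the state ceases to be good. The expected number of priorities read is at most $8M^{1/3}$. The probability of reading more than $M/2$ priorities, or one above the threshold, is $O(M^{-1/6})$. The probability of reading at least $M/2$ bits in some block is at most

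$$M\binom{n}{\lceil M/2\rceil}(3/M)^{\lceil M/2\rceil}=o(1).$$

Hence the final state is good with probability $1-o(1)$, and the prediction is then still a fair coin. $\square$
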